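# Reconstructing the Data From $L_1$-Norm Quantile Regression Paths

Claude

*Autonomous unpublished manuscript*

A regularization path is ordinarily regarded as a summary of the data. This article asks how much of the data can be computed back from the paths of $L_1$-norm quantile regression. We assume general position, unique paths, and exactly reported coefficients, intercept included. With $n$ observations and $p\ge n-1$ predictors, one path and the means and covariances of the predictors determine the whole dataset. With $n>p$, the solutions at all quantile levels determine it with no other information. We also study a linear model with fixed $p$, nonzero signal, bounded predictors, and regular densities. There, one path alone reveals the responses and relevant predictors of order $n$ observations, and a number of paths that does not grow with $n$ reveals any prescribed fraction below one. No entry of the data needs to be known in advance. The LASSO path, in contrast, determines no observation when $n\ge3$.

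**Key Words:** Data reconstruction; Elbow; Hyperplane arrangement; LASSO; Statistical disclosure.

## 1. INTRODUCTION

Path algorithms return a fitted model for every value of the regularization parameter. Much is known about computing such a path from the data. Here we take up the inverse problem of computing the data from the path.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be observations with $x_i\in\mathbb R^p$ and $n\ge2$. Write $b=(\beta_0,\beta)$, $z_i=(1,x_i)$, and $r_i(b)=y_i-z_i^\top b$. The $L_1$-norm quantile regression ($L_1$-norm QR) at level $\tau\in(0,1)$ is

$$\min_b\ \sum_{i=1}^n\rho_\tau(r_i(b))+\lambda\|\beta\|_1,\qquad \rho_\tau(r)=r\,(\tau-1\{r<0\}).\tag{1.1}$$

Li and Zhu (2008) computed its entire solution path. Their algorithm follows the *elbow*, the set of interpolated observations, and it works because observations linger there while the fit moves. They used the size of the elbow to estimate the effective dimension. We ask whether the path also reveals the members of the elbow.

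The LASSO (Tibshirani 1996),

$$\min_b\ \sum_{i=1}^n r_i(b)^2+\lambda\|\beta\|_1,\tag{1.2}$$

reveals no observation. If $Q$ is orthogonal and $Q\mathbf 1=\mathbf 1$, then $(X,y)$ and $(QX,Qy)$ have the same means, covariances, and LASSO path. For $n\ge3$ and nonconstant $y$, one can choose $Q$ so that the two datasets have no response in common. This invariance underlies the masking method of Ting, Fienberg, and Trottini (2008), and Ritchie (2011) argued that linear regression output is generally safe to release.

Earlier reconstruction results for linear models assume that most of the data are already known. Kasiviswanathan, Rudelson, and Smith (2013) recover most of one binary column from many noisy $M$-estimates with differentiable loss, given the other columns. Balle, Cherubin, and Hayes (2022) recover one row from a generalized linear model, given the other rows. Reconstruction without such knowledge has been achieved for much richer models, such as neural networks (Haim et al. 2022) and kernel machines (Barzilai et al. 2025). The closest result in the quantile literature is that of Struyf and Rousseeuw (1999), who showed that regression depth characterizes the empirical distribution. Their input is a function on the whole coefficient space, whereas ours consists only of fitted coefficients.

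Under the conditions of Section 2.1, we obtain three main results:

- When $p\ge n-1$, one path and the means and covariances of the predictors determine every entry of $(X,y)$. A LASSO path on which variables enter one at a time can replace these summaries. The two paths then give all $n$ observations on the response and on $n-1$ predictors.
- When $n>p$, the solutions for all $\tau$ and $\lambda$ determine every entry of $(X,y)$.
- In the linear model of Section 3, with $p$ fixed, one path reveals order $n$ observations on the response and the relevant predictors. A fixed, sufficiently fine grid of levels reveals all but an arbitrarily small fraction.

A small example shows the mechanism. For the observations $(x_1,x_2,y)=(1,2,5),(2,5,10),(4,3,12)$ and $\tau=0.5$, the knots of the path are the fits

$$y=10,\qquad y=8+x_1,\qquad y=1+2x_1+x_2.$$

These three planes meet in the single point $(2,5,10)$, which is the second observation. On a long path, observations and variables come and go, and one must recognize from the coefficients alone which planes to intersect.

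Section 2 gives the reconstruction algorithms, and Section 3 counts the observations recovered from random data. Section 4 works through an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. ALGORITHMS

### 2.1 PROBLEM SETUP

The elbow and the active set of $b$ are $\mathcal E(b)=\{i:r_i(b)=0\}$ and $\mathcal V(b)=\{j\ge1:\beta_j\ne0\}$. The path $b(s)$ solves

$$\min_b\ \sum_i\rho_\tau(r_i(b))\quad\text{subject to}\quad\|\beta\|_1\le s\tag{2.1}$$

for $0\le s\le s_{\max}$, where $s_{\max}$ is the least $\|\beta\|_1$ among unpenalized minimizers. We make the general position and uniqueness assumptions of Li and Zhu precise as follows.

**(C1)** Every square submatrix of $(\mathbf 1,X,y)$ that includes the first column is nonsingular.

**(C2)** Problem (2.1) has a unique solution for each $s\in[0,s_{\max}]$.

The $n+p$ hyperplanes $\{r_i=0\}$ and $\{\beta_j=0\}$ cut $\mathbb R^{p+1}$ into closed polyhedral *cells*, on which the objective is affine. Cells of dimension zero and one are *vertices* and *edges*. By (C1), any $p+1$ of the hyperplanes meet in exactly one point, and no $p+2$ meet. Thus $|\mathcal E|=|\mathcal V|+1$ at a vertex and $|\mathcal E|=|\mathcal V|$ inside an edge. An edge leaves exactly one of the hyperplanes through its endpoint.

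**Lemma 1.** *Under (C1) and (C2), $\|\beta(s)\|_1=s$, and the path is a chain of edges joining vertices $b^0,\dots,b^L$. If the data have a joint density and $n\tau$ is not an integer, then (C1) and (C2) hold almost surely.*

The first statement is the piecewise linearity found by Li and Zhu. We call $b^0,\dots,b^L$ the *knots*, and knowing a path means knowing this list. Observation $i$ is *recovered on* $W\subseteq\{1,\dots,p\}$ if we compute $y_i$ and $(x_{ij})_{j\in W}$ exactly. Datasets are identified up to the order of their rows.

### 2.2 A SINGLE PATH

For $\ell\le m$, let

$$\mathcal E_{\ell m}=\bigcap_{k=\ell}^m\mathcal E(b^k),\qquad \mathcal V_{\ell m}=\bigcup_{k=\ell}^m\mathcal V(b^k).$$

The knots in such a window span everything that the lingering observations allow.

**Lemma 2.** *Under (C1) and (C2), the affine hull of $b^\ell,\dots,b^m$ is*

$$\{b:\ r_i(b)=0\text{ for }i\in\mathcal E_{\ell m},\ \ \beta_j=0\text{ for }j\notin\mathcal V_{\ell m}\},$$

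*and its dimension is $|\mathcal V_{\ell m}|+1-|\mathcal E_{\ell m}|$.*

A rank computation therefore counts the lingering observations. This suggests the **window rule**: whenever the dimension equals $|\mathcal V_{\ell m}|$, solve

$$y=\beta_0^k+\sum_{j\in\mathcal V_{\ell m}}x_j\beta_j^k,\qquad k=\ell,\dots,m,\tag{2.2}$$

for $y$ and the $x_j$.

**Theorem 1.** *Assume (C1) and (C2). Each system selected by the window rule has exactly one solution, and that solution is an observation restricted to $\mathcal V_{\ell m}$. For every $s$, the rule recovers a member of $\mathcal E(b(s))$ on a set containing $\mathcal V(b(s))$.*

### 2.3 THE CASE $p\ge n-1$

Here the last knot interpolates all the data, so $\mathcal V^*=\mathcal V(b^L)$ has $n-1$ elements. The unknown matrix $Z=(\mathbf 1,X_{\mathcal V^*})$ is square and invertible. The means and covariances of these predictors give $G=Z^\top Z$.

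Identify $\mathbb R^n$ with the coefficient vectors supported on the intercept and $\mathcal V^*$, and proceed as follows.

1. Compute $U_\ell=\{u\in\mathbb R^n:\ b^L+u\text{ lies in the affine hull of }b^\ell,\dots,b^L\}$ for each $\ell$. The chain $U_L\subseteq\dots\subseteq U_0\subseteq\mathbb R^n$ contains a subspace of every dimension.
2. Use Gram–Schmidt with the inner product $u^\top Gu'$ to find orthogonal vectors $u_1,\dots,u_n$, the first $k$ of which span the subspace of dimension $k$.
3. Divide each $Gu_k$ by its first coordinate. The results are the rows of $Z$, and $y=Zb^L$.

**Theorem 2.** *Assume (C1), (C2), and $p\ge n-1$.*

*(a) The path, with the means and covariances of the predictors in $\mathcal V^*$, recovers all $n$ observations on $\mathcal V^*$. With the means and covariances of all predictors, it determines $(X,y)$.*

*(b) Suppose that the LASSO solution is unique for each $\lambda>0$ and that its variables enter one at a time. Then the $L_1$-norm QR path and the LASSO path, given with its intercept as a function of $\lambda$, recover all $n$ observations on $\mathcal V^*$.*

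The condition in (b) is the usual one of Efron et al. (2004). Li and Zhu compared the two methods on a microarray study with $n=30$ and $p=6{,}319$. For data of that size satisfying our conditions, the two complete paths give the response and 29 expression values of every subject.

### 2.4 ALL QUANTILE LEVELS

Suppose now that we know the solution sets of (1.1) for all $\tau\in(0,1)$ and $\lambda>0$, and also for $\lambda=0$ when $n>p$. Let $\Gamma$ be the graph of the vertices and edges contained in these sets. A solution set cannot cross a hyperplane on which the objective has a kink. Hence $\Gamma$ is read off from the solution polytopes, after cutting those for $\lambda=0$ along the hyperplanes $\{\beta_j=0\}$.

The vertices of $\Gamma$ with $\beta=0$ are the sample quantiles, so they list the responses. Start with one response $y$ and $W=\emptyset$, and repeat the following step for as long as possible.

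- Find an edge of $\Gamma$ from $b$ to $b'$ such that $\mathcal V(b)\subseteq W$, $\ y=\beta_0+\sum_{k\in W}x_k\beta_k$, and $\beta_j'\neq0$ for some $j\notin W$. Set
$$x_j=\Big(y-\beta_0'-\sum_{k\in W}x_k\beta_k'\Big)\Big/\beta_j'$$
and add $j$ to $W$.

The step is valid because no observation leaves the elbow while a variable enters. The difficulty is to show that the search cannot stop early.

**Theorem 3.** *Assume (C1). If $n>p$, this procedure recovers every observation on all $p$ predictors. If $n\le p$ and the interpolating fit with least $\|\beta\|_1$ is unique, it recovers every observation on a set containing the $n-1$ active predictors of that fit.*

### 2.5 COMPUTATIONAL COST

Sections 2.2 and 2.3 require $O(L^2)$ rank computations and linear systems. Section 2.4 requires at most $p+1$ scans of $\Gamma$ per observation. All three procedures thus take polynomially many arithmetic operations in the size of their input.

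For integer data satisfying our conditions, finitely many digits suffice. If the entries are at most $N$ in absolute value and $q=\min(n,p+1)$, Cramer's rule and Hadamard's inequality bound the denominators at a vertex by $D=(N\sqrt q)^q$. An error below $1/(2D^2)$ identifies such a fraction. So $O(q\log(qN))$ decimal places determine the vertices exactly.

## 3. NUMBER OF RECOVERED OBSERVATIONS

Theorem 1 leaves open the possibility that a few observations linger for the whole path and hide the others. We now show that this does not happen for random data. Let $p$ be fixed, and let the observations be independent copies of

$$y=z^\top b^*+\varepsilon,\qquad b^*=(\beta_0^*,\beta^*),\quad\beta^*\ne0.\tag{3.1}$$

We assume that $x$ has a bounded density and that $\|z\|\le R$. The error $\varepsilon$ is independent of $x$, with distribution function $F$ and a bounded, continuous, positive density $f$. Predictor $j$ is *relevant* if $\beta_j^*\ne0$. Throughout, $n\to\infty$ along values for which $n\tau$ is not an integer at any level in use.

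### 3.1 ONE LEVEL

Put $t=\lambda/n$ and

$$\psi_n(b)=\frac1n\sum_i z_i\,(\tau-1\{r_i(b)<0\}),\qquad\psi(b)=\mathrm E\,\psi_n(b).$$

Let $\bar b(t)$ minimize $\mathrm E[\rho_\tau(y-z^\top b)-\rho_\tau(y)]+t\|\beta\|_1$, and let $\hat b(t)$ solve (1.1). By Lemma 1 and Fubini's theorem, $\hat b(t)$ is almost surely unique for almost every $t$.

Call $b$ a *near-solution at $t$* if

$$\|\psi_n(b)-g\|\le(p+3)R/n\quad\text{for some }g\in\{0\}\times t\,\partial\|\beta\|_1.\tag{3.2}$$

At most $p+1$ residuals vanish at any $b$. By the optimality conditions, every solution of (1.1) is therefore a near-solution. So is every solution computed with the same $\lambda$ after deleting one or two observations.

**Lemma 3.** *Fix $\tau$ in model (3.1).*

*(i) The largest distance from a near-solution at $t$ to $\bar b(t)$, over $t\in[0,R]$, tends to zero in probability.*

*(ii) There is a constant $C$ such that, for every $\kappa>0$, the following has probability tending to one: any near-solutions at $t,t'\in[0,R]$ with $|t-t'|\le\kappa/\sqrt n$ lie within $C\kappa/\sqrt n$ of each other.*

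The next lemma says that the sample path follows the population direction down to the scale $1/n$.

**Lemma 4.** *Fix $\tau$ in model (3.1). There are $t_0>0$ and $v\ne0$, with all relevant predictors active in $\bar b(t_0)$, that have the following property. For any $\eta,\gamma>0$ there are $A<\infty$ and an interval $I$ centered at $t_0$ such that, for all large $n$ and almost every $t\in I$, with probability at least $1-\gamma$,*

$$\|b'-\hat b(t)-(t'-t)v\|\le\eta|t'-t|+A/n$$

*for every $t'\in I$ and every near-solution $b'$ at $t'$.*

An observation can thus linger much longer than $1/n$ only if $z_i$ is nearly orthogonal to $v$. Such observations are seldom in the elbow, and this gives the largest possible order.

**Theorem 4.** *Fix $\tau$ in model (3.1). For every $\gamma>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\gamma$, the window rule recovers at least $cn$ distinct observations on sets containing all relevant predictors.*

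### 3.2 SEVERAL LEVELS

Knots from different paths can be combined. Call $|W|+2$ knots with the same active set $W$ a *circuit* if they are affinely dependent while any $|W|+1$ of them are affinely independent. The **circuit rule** solves (2.2), with $W$ in place of $\mathcal V_{\ell m}$, over the knots of each circuit. For fixed $p$, its cost is polynomial in the number of knots. It makes no false discoveries.

**Lemma 5.** *If the data have a joint density, then almost surely the knots of every circuit interpolate a common observation, and the circuit rule recovers it on $W$.*

This is an instance of the dimension formula for intersections of generic subspaces (Tian 2019; Brakensiek, Gopi, and Makam 2023). We include a short direct proof.

**Theorem 5.** *In model (3.1), for every $\gamma\in(0,1)$ there is $\Delta>0$ with the following property. Let fixed levels $\tau_1<\dots<\tau_K$ divide $(0,1)$ into intervals of length at most $\Delta$. Then, with probability tending to one, the circuit rule applied to the $K$ paths recovers at least $(1-\gamma)n$ observations on sets containing all relevant predictors.*

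One cannot take $\gamma=0$. By Lemma 3, the fitted values on finitely many paths stay bounded, while the errors are unbounded. A positive fraction of the observations therefore never reach an elbow, and their responses can be perturbed without changing any of the paths.

## 4. NUMERICAL EXAMPLE

We illustrate Theorem 2 in exact arithmetic. Suppose that a path at $\tau=0.4$ has the knots

$$b^0=(27,0,0,0),\quad b^1=(24,1,0,0),\quad b^2=(15,2,2,0),\quad b^3=(0,4,3,1),$$

and that the predictor summaries give

$$G=\begin{pmatrix}4&13&12&12\\13&51&44&39\\12&44&50&32\\12&39&32&50\end{pmatrix}.$$

Applying Gram–Schmidt to $b^3-b^2$, $b^2-b^1$, $b^1-b^0$, and $(1,0,0,0)$ produces Table 1.

Table 1. The recovered observations.

| $k$ | $Gu_k$ | $x$ | $y$ |
|---|---|---|---|
| 1 | $(-10,-10,-10,-20)$ | $(1,1,2)$ | 9 |
| 2 | $(7,28,42,7)$ | $(4,6,1)$ | 35 |
| 3 | $(2,10,4,6)$ | $(5,2,3)$ | 29 |
| 4 | $(1,3,3,6)$ | $(3,3,6)$ | 27 |

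These data do generate the given path. Its three edges are optimal at $\lambda=12/5$, $32/15$, and $3/2$. The corresponding check-loss subgradients, in the order of the table, are $(-3,2,2,-1)/5$, $(-9,6,4,-1)/15$, and $(-42,9,6,27)/70$.

## 5. SUMMARY

The LASSO path depends on the data only through first and second moments. The $L_1$-norm QR path records individual observations, and the lingering that makes it easy to compute also makes them recoverable. When $p\ge n-1$, the moments fix the data up to an orthogonal transformation, and the $L_1$-norm QR path fixes that transformation. Exact quantile regression paths should therefore be handled with the same care as the records themselves.

Our results concern complete numerical output. We have not proved that reconstruction survives coarse rounding, added noise, or omission of the intercept. Theorems 4 and 5 hold for fixed $p$, and we have not determined how $c$ and $\Delta$ depend on $p$.

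## A. APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

Suppose that $b(s)$ lies in the relative interior of a cell of dimension at least two. It can then be moved both ways along a line on which $\|\beta\|_1$ is constant. The loss is affine there and minimal at $b(s)$, so it is constant, contrary to (C2). Likewise, if $b(0)$ or $b(s_{\max})$ were interior to an edge, both the loss and the norm would be constant on that edge.

The constraint binds for $s\le s_{\max}$, and uniqueness makes $b(s)$ continuous. The path is therefore an injective continuous curve along edges, from one vertex to another.

Now let the data have a density. Condition (C1) holds almost surely. Suppose that (C2) fails at $s$. The optimal value of (2.1) is convex, piecewise linear, and strictly decreasing on $[0,s_{\max}]$. Hence all solutions at $s$ solve (1.1) for one $\lambda>0$. The solution set of (1.1) is a convex union of cells. So it contains either a cell of dimension at least two, or an edge on which the loss and the norm are both constant.

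Let $\mathcal E$, $\mathcal V$, and $\sigma=\operatorname{sign}(\beta_{\mathcal V})$ refer to the interior of that cell. Restrict each $z_i$ to the intercept and $\mathcal V$, and put $g=\sum_{i\notin\mathcal E}(\tau-1\{r_i<0\})z_i$. If $\mathcal E=\emptyset$, the first coordinate of $g$ is $n\tau$ minus an integer, hence nonzero. This excludes an edge with $\mathcal V=\emptyset$.

For any other such edge, $(0,\sigma)$ lies in the span of the $z_i$, $i\in\mathcal E$. For a larger cell, it lies in the span of these vectors and $g$, where $g$ is omitted if $\mathcal E$ contains every observation.

Fix the sets and signs. In either case we have at most $|\mathcal V|$ vectors whose first coordinates are constants, not all zero, and whose other coordinates have a joint density. The part of their span with first coordinate zero is spanned by at most $|\mathcal V|-1$ vectors of $\mathbb R^{|\mathcal V|}$ with a joint density. It contains $\sigma\neq0$ with probability zero. There are only finitely many choices of sets and signs. □

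### A.2 PROOF OF LEMMA 2

We use induction on $m$, the case $m=\ell$ being clear. The $p+1$ functions $r_i$, $i\in\mathcal E(b^m)$, and $\beta_j$, $j\notin\mathcal V(b^m)$, form affine coordinates with origin $b^m$. By hypothesis, the hull of $b^\ell,\dots,b^m$ is the subspace on which the coordinates listed in the lemma vanish.

The next knot has exactly one nonzero coordinate. Adjoining it frees that coordinate, if it was not already free, and no other. This is the assertion for $m+1$. The dimension follows by counting coordinates. □

### A.3 PROOF OF THEOREM 1

By Lemma 2, the rule selects exactly the windows for which $\mathcal E_{\ell m}$ is a singleton $\{i\}$. The hull is then the graph of the affine function $\beta_0=y_i-\sum_j x_{ij}\beta_j$ over all slopes supported on $\mathcal V_{\ell m}$. Any solution of (2.2) defines the same affine function, so it equals observation $i$.

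Now let $b(s)$ be the knot $b^m$ or an interior point of the edge ending there. Its elbow is $\mathcal E_{mm}$ or $\mathcal E_{m-1,m}$, respectively. This set is nonempty, since $|\mathcal E|=|\mathcal V|\ge1$ inside an edge of the path.

Take the least $\ell$ with $\mathcal E_{\ell m}\ne\emptyset$. Extending a window by one knot removes at most one observation, and $|\mathcal E(b^0)|=1$. Hence $\mathcal E_{\ell m}$ is a singleton contained in $\mathcal E(b(s))$, and $\mathcal V_{\ell m}\supseteq\mathcal V(b(s))$. □

### A.4 PROOF OF THEOREM 2

(a) Since $\mathcal V^*\subseteq\mathcal V_{\ell L}$, Lemma 2 gives

$$ZU_\ell=\{w\in\mathbb R^n:\ w_i=0\text{ for }i\in\mathcal E_{\ell L}\}.$$

As $\ell$ decreases, $|\mathcal E_{\ell L}|$ falls from $n$ to at most one, in steps of at most one. So the chain in Step 1 contains every dimension, and $Z$ maps it to a chain of coordinate subspaces.

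The vectors $Zu_k$ are orthogonal, because $u^\top Gu'=(Zu)^\top Zu'$. They are therefore nonzero multiples of distinct coordinate vectors. Thus the vectors $Gu_k=Z^\top(Zu_k)$ are nonzero multiples of the $n$ rows of $Z$, each of which begins with 1.

For any other column $X_j$, the means and covariances give $Z^\top X_j$. Since $Z$ is now known and invertible, this determines $X_j$.

(b) Let $\bar x$ be the mean vector and $S$ the centered cross-product matrix of the predictors. On a linear piece of the LASSO path with active set $\mathcal A$, differentiating the optimality conditions in $\lambda$ gives

$$S_{\mathcal A\mathcal A}\,\dot\beta_{\mathcal A}=-\tfrac12\operatorname{sign}(\beta_{\mathcal A}),\qquad\dot\beta_0=-\bar x_{\mathcal A}^\top\dot\beta_{\mathcal A}.$$

We determine $S_{\mathcal A\mathcal A}$ and $\bar x_{\mathcal A}$ piece by piece, starting from $\mathcal A=\emptyset$. A deletion introduces no unknown. If $j$ enters, then $\dot\beta_j\ne0$. The equation in row $k\ne j$ gives $S_{kj}$, row $j$ then gives $S_{jj}$, and the intercept equation gives $\bar x_j$.

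As $\lambda\downarrow0$, the LASSO converges to the interpolating fit with least $\|\beta\|_1$, which is $b^L$ by (C2). Its last active set therefore contains $\mathcal V^*$. Since $n=|\mathcal V^*|+1$ is known, we obtain $G$, and (a) applies. □

### A.5 PROOF OF THEOREM 3

Start from $y=y_i$, and suppose that the entries found so far are correct. In the next step $r_i(b)=0$, and the one hyperplane that the edge leaves is $\{\beta_j=0\}$. Hence $r_i(b')=0$ and $\mathcal V(b')\subseteq W\cup\{j\}$, so the step returns $x_{ij}$.

Suppose that the procedure stops while $W$ still lacks a predictor promised by the theorem. Let $\Sigma$ be the set of all solutions, over all permitted $(\tau,\lambda)$, at which $r_i=0$. It is a finite union of bounded cells. Put

$$\Sigma_0=\{b\in\Sigma:\mathcal V(b)\subseteq W\},\qquad\Sigma_1=\Sigma\setminus\Sigma_0.$$

A cell of $\Sigma$ that meets $\Sigma_0$ does so in a face. If this face were proper, an edge of the cell would leave it, and the procedure could continue. Hence $\Sigma_0$ and $\Sigma_1$ are disjoint compact sets.

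Consider the rectangle of pairs $(\tau,\lambda)\in[1/(2n),\,1-1/(2n)]\times[\lambda_-,\lambda_+]$. Let $P_k$ consist of the pairs that have a solution in $\Sigma_k$. For each pair, the solutions with $r_i=0$ form a convex set, so $P_0$ and $P_1$ are disjoint. They are also compact.

Choose $\lambda_+$ so large that all solutions on the top side have $\beta=0$. Then $P_1$ misses the top. We choose $\lambda_-$ so that $P_0$ misses the bottom:

- If $n>p$, take $\lambda_-=0$. An extreme point of the set of unpenalized solutions with $r_i=0$ interpolates $p+1$ observations, since otherwise it could be moved both ways without changing the loss. By (C1) it has no zero slope, so it lies in $\Sigma_1$.
- If $n\le p$, the finitely many noninterpolating vertices have losses bounded away from zero on our range of $\tau$. For small $\lambda_->0$, the only solution on the bottom is thus the interpolating fit of least norm, which lies in $\Sigma_1$.

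Let $A_+$ and $A_-$ be the closed sets of pairs that have a solution with $r_i\ge0$ and with $r_i\le0$, respectively. They cover the rectangle, and $A_+\cap A_-=P_0\cup P_1$ by convexity. Optimality of the intercept allows at most $n\tau$ negative residuals and at most $n(1-\tau)$ positive ones. So $A_+$ contains the left side and $A_-$ contains the right side. Define

$$\phi_1=\operatorname{dist}(\cdot,A_+)-\operatorname{dist}(\cdot,A_-),\qquad\phi_2=\operatorname{dist}(\cdot,P_1\cup\text{bottom})-\operatorname{dist}(\cdot,P_0\cup\text{top}).$$

Then $\phi_1\le0$ on the left and $\phi_1\ge0$ on the right, while $\phi_2<0$ on the bottom and $\phi_2>0$ on the top. By the Poincaré–Miranda theorem (see Kulpa 1997), continuous functions with these signs have a common zero. But $\phi_1$ vanishes only on $P_0\cup P_1$, where $\phi_2\ne0$. This is a contradiction. □

### A.6 PROOF OF LEMMA 3

From here on, $c$ and $C$ denote positive constants that do not depend on $n$. The derivative of $\psi$ is $-H(b)$, where

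$$H(b)=\mathrm E\big[zz^\top f(z^\top(b-b^*))\big]$$

is continuous and positive definite. The population loss is thus strictly convex, with minimizer $(\beta_0^*+F^{-1}(\tau),\beta^*)$. It follows that $\bar b(t)$ is unique and jointly continuous in $(\tau,t)$.

Let $g$ and $g'$ be subgradients as in (3.2) for $(b,t)$ and $(b',t')$. Then

$$(g-g')^\top(b-b')\ge(t-t')(\|\beta\|_1-\|\beta'\|_1)\ge-\sqrt p\,|t-t'|\,\|b-b'\|.$$

For $b'$ in a fixed compact set, we also have $(\psi(b')-\psi(b))^\top(b-b')\ge c\|b-b'\|\min(1,\|b-b'\|)$. Adding the two inequalities gives

$$c\min(1,\|b-b'\|)\le\sqrt p\,|t-t'|+\|(g-\psi(b))-(g'-\psi(b'))\|.\tag{A.1}$$

The coordinates of $z\,1\{y<z^\top b\}$ form bounded VC-subgraph classes, which are Donsker (van der Vaart and Wellner 1996, Sections 2.5–2.6). In particular, $\sup_b\|\psi_n-\psi\|\to0$ in probability. Taking $t'=t$, $b'=\bar b(t)$, and $g'=\psi(b')$ in (A.1) proves (i).

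For the pairs in (ii), part (i) gives $\|b-b'\|=o_P(1)$ uniformly. By asymptotic equicontinuity and (3.2), the last term of (A.1) is uniformly $o_P(n^{-1/2})$. This proves (ii). □

### A.7 PROOF OF LEMMA 4

*Choice of $t_0$.* All relevant predictors are active in $\bar b(t)$ on some interval $(0,T)$. Let $\mathcal J(t)=\{j\ge1:|\psi_j(\bar b(t))|=t\}$, which contains $\mathcal V(\bar b(t))$.

Under a small change in $t$, the set $\mathcal J$ can only shrink and the active set can only grow. So $\mathcal J$ is constant near a point where its size is least. Within that neighborhood, choose $t_0$ where the active set is largest. Both sets are constant near $t_0$, as are the signs $\sigma_j=\operatorname{sign}\psi_j(\bar b(t))$, $j\in\mathcal J$. Put $\sigma_0=0$ and $H=H(\bar b(t_0))$.

Apply the implicit function theorem to the equations $\psi_j(b)=t\sigma_j$ in the coordinates $\mathcal J\cup\{0\}$. It shows that $v=\bar b'(t_0)$ exists and satisfies

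$$(Hv)_j=-\sigma_j,\qquad j\in\mathcal J\cup\{0\}.\tag{A.2}$$

Thus $v\ne0$. Its slopes vanish outside $\mathcal V(\bar b(t_0))$, because the active set is constant.

*Local linearity.* Fix $\zeta>0$. For a small $a_0\in(0,1)$, choose a closed interval $I$ inside the neighborhood above on which $\|\bar b(t)-\bar b(t_0)\|\le a_0/4$. By Lemma 3, with probability tending to one, all near-solutions on $I$ lie within $a_0/2$ of $\bar b(t_0)$.

Fix $t\in I$ for which $\hat b=\hat b(t)$ is almost surely unique, and hence a vertex. Write $r_i=r_i(\hat b)$. Let $\mathcal F$ be generated by $X$, the sets $\mathcal E(\hat b)$ and $\mathcal V(\hat b)$, the responses in the elbow, and the signs of the other residuals. Optimality of a given vertex involves the other responses only through these signs, as in Koenker and Bassett (1978). Given $\mathcal F$, those responses are therefore independent, each with its original law restricted to one side of the fit.

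We work on the $\mathcal F$-measurable event $\|\hat b-\bar b(t_0)\|\le a_0/2$, on which the probabilities of both sides are bounded away from zero. Define

$$D(u)=\frac1n\sum_{i\notin\mathcal E(\hat b)}z_i\big(1\{r_i<z_i^\top u\}-1\{r_i<0\}\big).$$

This differs from $\psi_n(\hat b)-\psi_n(\hat b+u)$ by at most $(p+1)R/n$. With $\xi=z^\top(b-b^*)$, let

$$M_{b,u}(z,y)=zf(\xi)\left[\frac{(z^\top u)_+1\{y>z^\top b\}}{1-F(\xi)}-\frac{(z^\top u)_-1\{y<z^\top b\}}{F(\xi)}\right].$$

Since $f$ is uniformly continuous on compact sets,

$$\mathrm E[D(u)\mid\mathcal F]=\frac1n\sum_iM_{\hat b,u}(z_i,y_i)+o(\|u\|),$$

with a remainder that is uniform in the data and in $n$.

The function $M_{b,u}$ is positively homogeneous in $u$ and has mean $H(b)u$. For bounded $b$ and unit $u$, it is built from bounded Lipschitz families and indicators of halfspaces, so it obeys a uniform law of large numbers. For small enough $a_0$, with probability tending to one, we obtain

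$$\|\mathrm E[D(u)\mid\mathcal F]-Hu\|\le\zeta\|u\|/2\qquad\text{for all }\|u\|\le a_0.$$

For $\|u\|\le a$, only observations with $0<|r_i|\le Ra$ contribute to $D(u)$. Their number $N_a$ has conditional mean at most $Cna$. A Rademacher sum over $N$ points, indexed by a bounded VC class, has expected supremum at most $C\sqrt N$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.7). Conditional symmetrization therefore gives

$$\mathrm E\Big[\sup_{\|u\|\le a}\|D(u)-\mathrm E[D(u)\mid\mathcal F]\|\ \Big|\ \mathcal F\Big]\le C\sqrt{a/n}.$$

At $a=2^kA_1/n$, the supremum exceeds $\zeta a/4$ with conditional probability at most $C/(\zeta\sqrt{2^kA_1})$. For large $A_1$, the sum over $k\ge0$ is below $\gamma/2$. Hence, for some constant $A_2$ and with probability at least $1-\gamma/2-o(1)$, uniformly in $t$,

$$\|\psi_n(\hat b+u)-\psi_n(\hat b)+Hu\|\le\zeta\|u\|+A_2/n\qquad\text{for all }\|u\|\le a_0.\tag{A.3}$$

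*Comparison of solutions.* Let $b'$ be a near-solution at $t'\in I$. Put $h=t'-t$, $u=b'-\hat b$, and $d=u-hv$. Let $g$ and $g'$ be the subgradients in (3.2) for $\hat b$ and $b'$. By (A.3),

$$g'-g=-Hu+e,\qquad\|e\|\le\zeta\|u\|+A_3/n.$$

By Lemma 3, $g$ and $g'$ are uniformly close to their population values. So, with probability tending to one, the slopes of both $\hat b$ and $b'$ vanish outside $\mathcal J$, satisfy $\sigma_j\beta_j\ge0$ on $\mathcal J$, and are nonzero on $\mathcal V(\bar b(t_0))$.

In the coordinates $\mathcal J\cup\{0\}$, put $w=t\sigma-g$ and $w'=t'\sigma-g'$. Then $\sigma_jw_j\ge0$, and $w_j=0$ whenever $j=0$ or $\hat\beta_j\ne0$. The same holds for $w'$ and $b'$. Hence

$$w^\top\hat b=w'^\top b'=w^\top v=w'^\top v=0,\qquad w^\top b'\ge0,\qquad w'^\top\hat b\ge0,$$

so that $(w'-w)^\top d\le0$. By (A.2), $w'-w=Hd-e$ in these coordinates. With $c$ the least eigenvalue of $H$, it follows that

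$$c\|d\|\le\|e\|\le\zeta\|d\|+\zeta|h|\,\|v\|+A_3/n.$$

Taking $\zeta\le\min\{c/2,\ c\eta/(2\|v\|)\}$ completes the proof. □

### A.8 PROOF OF THEOREM 4

Apply Lemma 4 with $\eta=1$ to obtain $A$ and $I$. Let $b^{-i}$ be the lexicographically least solution at $\lambda=nt$ with observation $i$ deleted. It is a near-solution at $t$, and it is independent of observation $i$. On the event of the lemma, $i\in\mathcal E(\hat b(t))$ implies $|r_i(b^{-i})|\le RA/n$. Conditioning on $x_i$ and the other observations, and summing over $i$, we obtain

$$\Pr\{|z_i^\top v|\le a\text{ for some }i\in\mathcal E(\hat b(t))\}\le\gamma+2RA\|f\|_\infty\Pr\{|z^\top v|\le a\}.$$

Since $v\ne0$, we can fix $a>0$ so that the right side is at most $2\gamma$.

Apply Lemma 4 again with $\eta=a/(2R)$ to obtain $A'$, and replace $I$ by the intersection of the two intervals. Suppose that $|z_i^\top v|>a$ and that $i$ is in the elbow at both $t$ and $t'\in I$. Then $z_i^\top(\hat b(t')-\hat b(t))=0$, so on the event of the lemma

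$$a|t'-t|\le\tfrac a2|t'-t|+RA'/n.$$

That is, $|t'-t|\le B/n$ with $B=2RA'/a$.

Call $t$ *good* if no member of its elbow is in the elbow at any $t'\in I$ with $|t'-t|>B/n$. We have shown that almost every $t\in I$ is good with probability at least $1-3\gamma$. By Fubini's theorem and Markov's inequality, the good values have measure at least $|I|/2$ with probability at least $1-6\gamma$.

Theorem 1 assigns to each good $t$ a recovered observation in its elbow. With probability tending to one, all of these are recovered on sets containing the relevant predictors. The good values assigned to any one observation form a set of diameter at most $B/n$. Hence at least $n|I|/(2B)$ distinct observations are recovered. Replacing $\gamma$ by $\gamma/7$ gives the theorem. □

### A.9 PROOF OF LEMMA 5

Fix $W$, put $d=|W|+1$, and fix candidate elbows $E_0,\dots,E_d$ of size $d$. Let $b_k\in\mathbb R^d$ be the fit on $W$ that interpolates $E_k$. Put $w_k=(b_k,1)$ and $a_i=(1,x_{iW},-y_i)$. The vectors $a_i$, $i\in E_k$, form a basis of $w_k^\perp$.

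The determinant $\det(w_0,\dots,w_d)$ is a rational function of the data, so it is either almost surely nonzero or identically zero. There are finitely many choices of sets, so only the second case needs attention.

At a dataset for which the $b_k$ form a circuit, there is a relation $\sum_kc_kw_k=0$, unique up to scale, with every $c_k\ne0$. There is also $h\ne0$ orthogonal to all the $w_k$. For each $k$, write $h=\sum_{i\in E_k}\alpha_{ki}a_i$. The adjugate of $(w_0,\dots,w_d)$ is a nonzero multiple of $ch^\top$. Differentiating the determinant in any direction therefore gives $\sum_kc_kh^\top\dot w_k=0$.

Choose $i\in E_0$ with $\alpha_{0i}\ne0$, and perturb only observation $i$. Since $a_j^\top\dot w_k=-\dot a_j^\top w_k$ for $j\in E_k$, we get

$$\dot a_i^\top\sum_{k:\,i\in E_k}c_k\alpha_{ki}w_k=0.$$

This holds for every $\dot a_i$ with first coordinate zero. The sum is also orthogonal to $a_i$, so it vanishes. It is then a nontrivial relation among the $w_k$, and must involve all of them. Hence $i\in E_k$ for every $k$.

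The circuit spans the whole $|W|$-dimensional set of fits on $W$ through observation $i$. So (2.2) returns that observation, as in Section A.3. □

### A.10 PROOF OF THEOREM 5

*Most observations meet many paths.* Write $\bar b_\tau(t)$ to show the level. By continuity, there is $T\in(0,R]$ such that all relevant predictors are active in $\bar b_\tau(t)$ for $t\le T$ and $\tau\in[\gamma/8,1-\gamma/8]$. Say that an observation is *crossed* at such a $\tau$ if its residuals at $\bar b_\tau(0)$ and $\bar b_\tau(T)$ have strictly opposite signs.

Condition on $\varepsilon$, and suppose that $\tau_0=F(\varepsilon)$ lies in $(\gamma/8,1-\gamma/8)$. The first residual is $\varepsilon-F^{-1}(\tau)$, which changes sign at $\tau_0$. At $\tau_0$, the second residual equals $z^\top(\bar b_{\tau_0}(0)-\bar b_{\tau_0}(T))$. These two coefficient vectors differ, since $\psi$ vanishes at the first and not at the second. So the second residual is almost surely nonzero at $\tau_0$, and the observation is crossed on an open interval of levels.

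Put $m=2^p(p+2)$. We can thus choose $\Delta$ so that, for every grid in the theorem, an observation is crossed at $m$ or more of its levels with probability above $1-\gamma/2$.

By Lemma 3(i), for all but $o_P(n)$ observations these sign changes also occur between the sample solution at $t=T$ and the last knot. The residual then vanishes somewhere between them. If it vanishes inside an edge, it vanishes on the whole edge, so in any case it vanishes at a knot. With probability tending to one, all relevant predictors are active at all these knots.

*Two observations rarely share an elbow on two paths.* Fix levels $\tau\ne\tau'$. The population paths over $[0,T]$ are compact. They are disjoint, because $\Pr\{y<z^\top\bar b_\tau(t)\}=\tau$.

Call $(i,j)$, $i\neq j$, a *repeated pair* if both observations are in the elbow of some solution with $t\le T$ on each of the two paths. Put $\delta=\kappa/\sqrt n$, and cover $[0,T]$ with $O(1/\delta)$ positive grid points at spacing at most $\delta$. By Lemma 3, with probability tending to one, every repeated pair has two grid points with the following property. The lexicographically least solutions $u$ and $u'$ at these points, at levels $\tau$ and $\tau'$ and with $i$ and $j$ deleted, satisfy

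$$\|u-u'\|\ge c,\qquad|r_i(u)|,\ |r_i(u')|,\ |r_j(u)|,\ |r_j(u')|\le C\delta.\tag{A.4}$$

Since $x$ has bounded density and support, $\Pr\{|z^\top w|\le a\}\le Ca$ uniformly over unit vectors $w$. Given $u$ and $u'$ with $\|u-u'\|\ge c$, the two inequalities for observation $i$ therefore have probability at most

$$C\delta\,\Pr\{|z^\top(u-u')|\le2C\delta\}\le C'\delta^2.$$

The same holds independently for $j$. The expected number of pairs and grid points satisfying (A.4) is thus at most $Cn^2\delta^{-2}\delta^4=C\kappa^2n$, with $C$ independent of $\kappa$. Since $\kappa$ is arbitrary, there are $o_P(n)$ repeated pairs. This remains true after summing over the finitely many pairs of levels.

*Conclusion.* With probability tending to one, at least $(1-\gamma)n$ observations $i$ each lie in the elbows of $m$ knots that have all relevant predictors active and whose elbows intersect pairwise in exactly $\{i\}$. At least $p+2$ of these knots share an active set $W$. Take $|W|+2$ of them. They are affinely dependent, since they all interpolate observation $i$.

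Any $|W|+1$ of them are almost surely affinely independent. Indeed, for fixed elbows that overlap only in $i$, the other responses can be chosen to place each fit anywhere among the fits on $W$ through observation $i$. The determinant expressing independence is therefore a nonzero rational function of the data, and there are finitely many choices of elbows. The knots form a circuit, and the circuit rule recovers observation $i$ on $W$. □
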